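# Tracking Drifting Hyperplanes With One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crammer, Even-Dar, Mansour, and Vaughan bounded the error of the Modified Perceptron when an adversary moves the target hyperplane slowly, shifts it arbitrarily up to $K$ times, and picks a new $\lambda$-good input distribution in every round. We give a short, self-contained proof of their theorem, including its constants. The proof consists of one Gaussian average and one telescoping sum, and it never tracks the angle between the learner and the target. It also proves more. The shift times may be chosen adaptively, and when the drift per step is proportional to $\lambda$, the error in dimension $d$ improves from $O((\lambda d)^{1/4})$ to $O((\lambda d)^{1/3})$. We close by showing that this is the exact worst-case rate of the algorithm.

## 1 Introduction

Suppose that a linear classifier must label a stream of points while the rule that generates the labels keeps changing. Each mistake tells the learner something about the current rule, and each change makes some of that information obsolete. The long-run error depends on the balance between these two effects.

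Crammer et al. [5] studied this balance in a model in which an adversary controls both the target and the input distribution, provided that nearby hyperplanes rarely disagree on a random input. Their main result (Theorem 10 of [5]) bounds the error of the Modified Perceptron in this model. Its proof shows that when the error probability is large, the angle between the learner and the target has a fair chance of shrinking by a fixed factor. It then solves a recurrence for the expected angle on each interval between shifts.

We show that no contraction argument is needed. A mistake on a point far from both hyperplanes adds a fixed amount to the inner product of their normal vectors. This inner product lies in $[-1,1]$, and the target can lower it by no more than the distance it travels. Such mistakes are therefore rare on every run of the algorithm. Every other mistake falls in one of two thin slabs, and a short Gaussian calculation shows that thin slabs have little mass.

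The resulting bound implies the original one for all values of the parameters. We conclude with a lower bound, independent of the main proof, which shows that the short argument loses only a constant factor.

## 2 Related Work

Helmbold and Long [8] studied slowly drifting targets under a fixed input distribution. The model used here is due to Crammer et al. [5], and their proof is the only earlier proof of the theorem that we know. We keep one of its geometric ideas, which is to bound the mass of a slab by the disagreement between two opposite perturbations of its normal vector. Our Lemma 2 is their Lemma 8 with a shorter proof and a slightly better constant.

The update rule is the reflection method of Motzkin and Schoenberg [11], and its use in learning comes from Blum et al. [3] and Dasgupta et al. [6]. The one-step identity for the inner product, and the idea of setting aside a slab around each of the two hyperplanes, appear in [6] and again in [5]. Summing the gains in an inner product is the classical Perceptron argument of Block [2] and Novikoff [12]. Charging a moving target for the length of its path is standard in work on tracking, such as that of Herbster and Warmuth [9] and Cavallanti et al. [4]. Our observation is that this classical accounting can replace the whole stochastic analysis of the angle in [5].

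Later work treats other algorithms under other assumptions. Hanneke et al. [7] achieve error $O(\sqrt{\Delta d})$ at drift rate $\Delta$ under the uniform distribution, using the Modified Perceptron to initialize a margin-based method. Ma et al. [10] handle Massart noise, assuming a margin and joint distributions that change slowly in total variation. Block and Simchowitz [1] analyze the standard Perceptron under anti-concentrated adversarial distributions, with respect to a fixed target. These results do not cover a drifting target under arbitrary $\lambda$-good distributions.

## 3 The Model of Drift

We work in the realizable setting of [5]. Inputs and weight vectors are unit vectors in $\mathbb{R}^d$. A vector $u$ gives the point $x$ the label $\mathrm{sign}(u\cdot x)$, with any fixed convention at zero. Let $\theta(u,u')$ denote the angle between two nonzero vectors. Fix $\gamma\in(0,\pi/2)$ and $\lambda\ge\gamma$, and call $u$ and $u'$ *near* if $\theta(u,u')\le\gamma$.

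**Definition 1 ([5])** *A distribution $D$ on the unit sphere is **$\lambda$-good** if $\Pr_{x\sim D}(\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(u'\cdot x))\le\lambda$ whenever $u$ and $u'$ are near.*

In round $t=1,\dots,T$, the adversary uses the history to choose a target $u_t$ and a $\lambda$-good distribution $D_t$. A point $x_t$ is then drawn from $D_t$, and the learner must predict $\mathrm{sign}(u_t\cdot x_t)$. An index $t<T$ is a *shift* if $u_t$ and $u_{t+1}$ are not near. The adversary is allowed at most $K$ shifts.

The Modified Perceptron starts from any unit vector $w_1$ and predicts $\mathrm{sign}(w_t\cdot x_t)$. Writing $\mathtt{err}_t$ for the indicator of a mistake in round $t$, it updates

$$w_{t+1}=w_t-2\,\mathtt{err}_t\,(w_t\cdot x_t)\,x_t .$$

Each update is a reflection or the identity, so every $w_t$ is a unit vector. The *expected average error* is $\mathrm{E}\big[\frac1T\sum_{t=1}^T\mathtt{err}_t\big]$.

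## 4 A Direct Analysis of the Modified Perceptron

We first prove the error bound, and then determine the rate that it gives.

### 4.1 The Error Bound

We need one fact about $\lambda$-good distributions. The intuition is that two small, opposite, random tilts of a hyperplane seldom disagree, and yet they disagree at least half the time on any given point close to that hyperplane.

**Lemma 2** *Let $D$ be $\lambda$-good, let $\eta\in(0,1/2)$, and put $\rho=\eta/\sqrt d$. For every unit vector $w$,*

$$\Pr_{x\sim D}(|w\cdot x|\le\rho)\le 8\eta\lambda/\gamma+2\lambda .$$

**Proof:** Let $z$ be a standard Gaussian vector in the subspace $w^\perp$, independent of $x\sim D$. Let $S$ be the event that $w+2\rho z$ and $w-2\rho z$ give $x$ different labels.

First fix $z$. The angle between these two vectors is $2\arctan(2\rho\|z\|)\le4\rho\|z\|$. The arc joining their directions can therefore be cut into at most $4\rho\|z\|/\gamma+1$ pieces of length at most $\gamma$. If $S$ occurs, then the endpoints of some piece disagree on $x$, and for each piece this has probability at most $\lambda$. Since $\mathrm{E}\|z\|\le\sqrt d$,

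$$\Pr(S)\le4\eta\lambda/\gamma+\lambda .$$

Now fix instead a point $x$ with $|w\cdot x|\le\rho$. Then $S$ occurs unless $z\cdot x\in[-1/2,1/2]$. The variable $z\cdot x$ is Gaussian with variance $1-(w\cdot x)^2\ge3/4$, so its density is at most $\sqrt{2/(3\pi)}<1/2$. It thus lands in this interval of length one with probability less than $1/2$, and so

$$\Pr(S)\ge\tfrac12\Pr_{x\sim D}(|w\cdot x|\le\rho).$$

Comparing the two displays proves the lemma. ■

We can now state the main theorem.

**Theorem 3** *Fix any $c\ge8$ and $\eta\in(0,1/2)$, and let $q=c\eta\lambda/\gamma+2\lambda$. Against any adversary that makes at most $K$ shifts, even at adaptively chosen times, the expected average error of the Modified Perceptron is at most*

$$\left(\frac\gamma2+\frac{K+1}{T}\right)\frac d{\eta^2}+2q. \tag{1}$$

*Consequently, it is also at most*

$$\left(1+\frac{2\pi(K+1)}{T\gamma}+\frac{\eta^2}{2d}\right)\frac{\lambda d}{q\eta^2}+2q. \tag{2}$$

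Theorem 10 of [5] makes two assertions, for some constant $c\le10$. The first is (2) with $K=0$. The second is (2) for general $K$, with an extra additive term $(K+1)/T$ and with the shift times fixed in advance. Theorem 3 therefore contains both, for every $c\in[8,10]$.

**Proof of Theorem 3:** Put $\rho=\eta/\sqrt d$. On a mistake we have $(w_t\cdot x_t)(u_t\cdot x_t)\le0$, so in every round

$$(w_{t+1}-w_t)\cdot u_t=2\,\mathtt{err}_t\,|w_t\cdot x_t|\,|u_t\cdot x_t| .$$

This gain is never negative, and it exceeds $2\rho^2$ on any mistake for which both $|w_t\cdot x_t|$ and $|u_t\cdot x_t|$ exceed $\rho$. Hence

$$\mathtt{err}_t\le\frac{(w_{t+1}-w_t)\cdot u_t}{2\rho^2}+\mathbf 1\big[|w_t\cdot x_t|\le\rho\big]+\mathbf 1\big[|u_t\cdot x_t|\le\rho\big]. \tag{3}$$

The gains telescope. Since $\|u_t-u_{t+1}\|$ is at most $2$ at a shift and at most $\gamma$ otherwise, every run satisfies

$$\sum_{t=1}^T(w_{t+1}-w_t)\cdot u_t=w_{T+1}\cdot u_T-w_1\cdot u_1+\sum_{t=1}^{T-1}w_{t+1}\cdot(u_t-u_{t+1})\le2+2K+\gamma T. \tag{4}$$

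Because $w_t$, $u_t$, and $D_t$ are determined before $x_t$ is drawn, Lemma 2 shows that each indicator in (3) has expectation at most $q$. Averaging (3) over $t$, applying (4), and taking expectations gives (1).

If $q\ge1$, then (2) exceeds $1$ and holds trivially. If $q<1$, then $\lambda/q\ge\gamma$, so the first term of (2) is at least $(\gamma+2\pi(K+1)/T)\,d/\eta^2$, which exceeds the first term of (1). ■

This completes the proof of the theorem of [5]. The original argument starts from the same one-step gain, but then takes five further steps:

1. It weakens the gain to a multiplicative decrease of $1-w_t\cdot u_t$ (their Lemma 7).
2. It converts that decrease into a contraction of the angle (their Corollary 9).
3. It bounds the angle from below in terms of the conditional error probability.
4. It derives a recurrence for the expected angle by cases on that probability.
5. It restarts the analysis after every shift.

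Equation (4) replaces all five. The first and third steps are responsible for the extra factor $\lambda/(\gamma q)$ in (2), and the fifth is the reason that the shift times had to be fixed in advance.

The slab bound is also shorter. The proof in [5] conditions $D$ on the slab, selects a direction using an estimate for spherical bands from [6], and controls the resulting angle through cosine inequalities. With a Gaussian direction orthogonal to $w$, both the angle and the law of $z\cdot x$ are known exactly, and none of these steps is required.

### 4.2 The Exact Rate

Let $\varepsilon=(d\lambda^2/\gamma)^{1/3}$. When $\gamma$ is proportional to $\lambda$, this quantity is of order $(\lambda d)^{1/3}$.

**Corollary 4** *If $T\ge(K+1)/\gamma$, then the expected average error of the Modified Perceptron is at most $18\varepsilon$.*

**Proof:** We may assume that $\varepsilon<1$. Take $c=8$ and $\eta=\varepsilon\gamma/(2\lambda)<1/2$. Then (1) is at most $6\varepsilon+8\varepsilon+4\lambda$, and $\lambda\le\varepsilon^3\le\varepsilon$. ■

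The corresponding rate in [5] is $O((\lambda d)^{1/4}\sqrt{\lambda/\gamma})$, and its authors asked whether their bound could be improved to $O(\sqrt{\lambda d})$. The next theorem shows that for the Modified Perceptron it cannot, even when $\gamma=\lambda$. The theorem says nothing about other efficient algorithms. We prove it in the appendix.

**Theorem 5** *Suppose that $d\ge5$ and $\varepsilon\le1$. There is an adversary with $K=0$ against which, for every $T$, the expected average error of the Modified Perceptron is at least $\varepsilon/12$.*

## A Additional Proofs

### A.1 Proof of Theorem 5

The adversary tries to keep the target orthogonal to $w_t$, and it causes mistakes only on points that tend to lie close to both hyperplanes. Such mistakes make little progress, which the drift soon undoes. Put $p=\varepsilon/2$ and $s=\varepsilon\gamma/\lambda\le1$. We use the elementary fact that two vectors at angle $\theta$ disagree on a standard Gaussian vector, or on a uniform unit vector, with probability $\theta/\pi$.

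*The strategy.* Choose $u_1\perp w_1$. After round $t$, obtain $u_{t+1}$ by rotating $u_t$ directly away from $w_{t+1}$ through the angle $\min\{\gamma,\ \pi/2-\theta(w_{t+1},u_t)\}$. An update never increases the angle to the current target, so $\theta(w_t,u_t)\le\pi/2$ for all $t$, and there are no shifts.

Let $U_t$ be the uniform distribution on the unit vectors on which $w_t$ and $u_t$ agree. If $\theta(w_t,u_t)<\pi/2$, call the round *idle* and set $D_t=U_t$. No mistake occurs in an idle round.

Otherwise call the round *active*. Use orthonormal coordinates in which $w_t=e_1$ and $u_t=e_2$, and let $A=\mathrm{diag}(s,s,1,\dots,1)$. Let $B_t$ be the law of $Ag/\|Ag\|$, where $g$ is a standard Gaussian vector in $\mathbb{R}^d$ conditioned on $g_1g_2<0$. Set $D_t=(1-p)U_t+pB_t$. A mistake occurs exactly when the point comes from $B_t$, which happens with probability $p$.

*The distributions are $\lambda$-good.* Let $v$ and $v'$ be near. Since $U_t$ conditions the uniform distribution on an event of probability at least $1/2$, they disagree under $U_t$ with probability at most $2\gamma/\pi$.

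The map $A$ sends the arc from $v$ to $v'$ to a curve of length at most $\gamma$ whose points all have norm at least $s$. Projecting this curve radially onto the sphere shows that $\theta(Av,Av')\le\gamma/s$. Since $v\cdot Ag=Av\cdot g$, and the event $g_1g_2<0$ has probability $1/2$, the two vectors disagree under $B_t$ with probability at most $2\gamma/(\pi s)$. In either kind of round, their probability of disagreement under $D_t$ is therefore at most

$$\frac{2\gamma}\pi+\frac{2p\gamma}{\pi s}=\frac{2\gamma+\lambda}{\pi}\le\lambda .$$

*Counting the rounds.* For an active round $t$, let $\delta_t=\pi/2-\theta(w_{t+1},u_t)$. At most $\delta_t/\gamma$ idle rounds follow before the next active one. If there is no mistake, then $\delta_t=0$. On a mistake,

$$\delta_t=\arcsin\big(2|w_t\cdot x_t||u_t\cdot x_t|\big)\le\pi|w_t\cdot x_t||u_t\cdot x_t|\le\frac{\pi s^2|g_1g_2|}{g_3^2+\dots+g_d^2}.$$

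Conditioning on $g_1g_2<0$ does not change the joint law of the absolute values $|g_i|$. We have $\mathrm{E}|g_1g_2|=2/\pi$. The denominator is an independent chi-squared variable with $d-2$ degrees of freedom, so its reciprocal has mean $1/(d-4)\le5/d$. Given the history up to an active round, the expectation of $\delta_t/\gamma$ is thus at most

$$\frac{10ps^2}{d\gamma}=\frac{5\varepsilon^3\gamma}{d\lambda^2}=5 .$$

Let $N$ be the number of active rounds among the first $T$. The first round is active, so $T\le N+\sum_{t\le T\text{ active}}\delta_t/\gamma$. Taking expectations gives $T\le6\,\mathrm{E}[N]$. The expected number of mistakes is $p\,\mathrm{E}[N]\ge\varepsilon T/12$. ■
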